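# Convergence of Gradient Descent on Separable Data at Any Depth: Exact Tail Condition and Tight Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nacson et al. (2019) proved that gradient descent on a deep linear network finds the maximum-margin separator for a family of super-polynomial tails. Their theorem covers almost all separable datasets, and assumes that the loss, the weight direction and the gradient direction converge. We prove the conclusion for every separable dataset, without assuming directional convergence, and for the largest possible class of eventually convex losses: those with $\ell(\lambda u)/\ell(u)\to0$ for all $\lambda>1$. At depth $L\le2$ it is enough that the loss vanishes. At every depth $L\ge3$ this is not enough, but a small step size from an initialization better than the zero predictor is. For tails $e^{-u^\nu}$ and a fixed step size, the worst-case margin rate is exactly $(\log t)^{-\min(1,2/(L\nu))}$, so exponential tails are suboptimal when $L\ge3$. Finally, normalized gradient descent on the logistic loss has margin rate $O(1/t)$ at every depth.

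## 1 INTRODUCTION

On separable data, many predictors drive the training loss to zero, and the optimization algorithm decides which one is learned. Soudry et al. (2018) showed that gradient descent (GD) on a linear model with an exponentially tailed loss selects the $L_2$ maximum-margin direction. Nacson et al. (2019) extended this to other tails and to linear networks, under several assumptions on the GD trajectory.

Later work weakened those assumptions by restricting the model or the loss. Ji et al. (2020) treat all convex losses, but only one layer. Lyu and Li (2020) treat deep models, but require monotonicity and regularity conditions on the tail. This paper answers four questions for linear networks of arbitrary depth.

1. *Which tails lead to the maximum margin?* For eventually convex losses, the condition of Rosset et al. (2004) is necessary and sufficient. More generally, depth does not change the limit direction for any such loss.
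2. *What must be assumed about the trajectory?* Directional convergence is never needed. Vanishing loss suffices if and only if $L\le2$.
3. *How do depth and tail affect the rate?* We bound the margin gap on every dataset and show that the bound is attained. The best poly-exponential tails become heavier as depth grows.
4. *Does normalizing the gradient accelerate deep networks?* Nacson et al. observed this numerically. We prove an $O(1/t)$ rate.

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

Absorb the labels into the samples $x_1,\dots,x_N\in\mathbb R^d$, and assume $\|x_n\|\le1$. All norms are Euclidean or Frobenius. Let $M(v)=\min_n\langle v,x_n\rangle$. The data are separable: $\gamma=\max_{\|v\|=1}M(v)>0$, with maximizer $\hat u$.

A network $\mathcal W=(W_1,\dots,W_L)$ has layers $W_l\in\mathbb R^{d_{l-1}\times d_l}$, where $d_0=d$ and $d_L=1$. Its predictor is $w=W_1\cdots W_L$, and its loss is $\mathcal L(w)=\sum_n\ell(\langle w,x_n\rangle)$. Put
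$$\bar w=w/\|w\|,\qquad \sigma=\|\mathcal W\|/\sqrt L .$$
The AM–GM inequality gives $\|w\|\le\sigma^L$, so $M(w)\le\gamma\sigma^L$.

GD is the iteration $\mathcal W(t+1)=\mathcal W(t)-\eta_t\nabla_t$, where $\nabla_t$ is the gradient of the loss with respect to $\mathcal W$. We write $M_t=M(w_t)$ and $\mathcal L_t=\mathcal L(w_t)$, and $\Delta$ denotes the forward difference in $t$. The steps are *admissible* if, for some constant $\bar\eta$,
$$0<\eta_t\le\bar\eta\max(1,\,1/\|\nabla_t\|).$$
This includes all bounded sequences and the *normalized* steps $\eta_t=\eta/\|\nabla_t\|$. The following assumption is in force throughout.

**Assumption 1.** The function $\rho=-\ell'$ is positive and locally Lipschitz, $\lim_{u\to\infty}\ell(u)=0$, and $\liminf_{u\to-\infty}\rho(u)>0$.

**Theorem A** (Theorem 2 of Nacson et al., 2019, rephrased). *Let $\ell$ be analytic, with $\rho=e^{-f}$ and $uf'(u)\to\infty$. Take any depth, almost any separable dataset and initialization, and bounded steps. Suppose that (a) $\mathcal L_t\to0$, (b) $\mathcal W(t)/\sigma_t$ converges to a network with positive margin, and (c) $\nabla\mathcal L(w_t)$ converges in direction. Then $\bar w_t\to\hat u$.*

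**The regularization path.** Let $w^*(R)$ minimize $\mathcal L$ over $\|w\|\le R$. Rosset et al. (2004) showed that this path maximizes the margin if
$$\lim_{u\to\infty}\ell(\lambda u)/\ell(u)=0\quad\text{for every }\lambda>1.\tag{1}$$
Nacson et al. noted that their tail condition implies (1). For $L=1$, convex losses and small steps, Ji et al. (2020) proved that GD and the regularization path have the same limit direction whenever either has one.

## 3 MAIN RESULTS

Unless stated otherwise, constants may depend on the loss, the data, the network and the run, but not on $t$.

### 3.1 Linear networks with general tails

**Definition 1.** The loss has a *rapid tail* if
$$\varepsilon(u):=\sup_{\lambda>1}\,(\lambda-1)\frac{\rho(\lambda u)}{\rho(u)}\longrightarrow0\quad\text{as }u\to\infty.$$

**Remark 1.** By Lemma 1 below, all tails in Theorem A are rapid. So is $\rho=e^{-u-\sin u}$, which Nacson et al. exclude, and so is the nonconvex example $\rho=e^{-u-2\sin u}$. If $\ell$ is *eventually convex*, meaning convex on some $[u_0,\infty)$, then its tail is rapid exactly when (1) holds.

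**Theorem 1.** *Let $\ell$ have a rapid tail. Take any depth and widths, any separable dataset, any initialization and any admissible steps. Suppose that one of the following holds.*

*(i) $L\le2$ and $\mathcal L_t\to0$.*

*(ii) Along some subsequence, $\sigma_t\to\infty$ and $M_t/\sigma_t^L$ is bounded below by a positive constant.*

*(iii) $\mathcal L_0<N\ell(0)$, the steps are normalized or satisfy $\sum_t\eta_t=\infty$, and $\bar\eta$ is below a positive threshold determined by the loss, the data and $\mathcal W(0)$.*

*Then*
$$\mathcal L_t\to0,\qquad \bar w_t\to\hat u,\qquad M_t/\sigma_t^L\to\gamma.\tag{2}$$

The proof is in Appendix C. Hypotheses (a) and (b) imply (ii), so Theorem 1 contains Theorem A. Case (iii) assumes nothing about the trajectory and allows a constant step size. The depth restriction in case (i) is necessary.

**Theorem 2.** *Take the logistic loss, any $L\ge3$ and any constant step size $\eta>0$. There are a separable dataset of three points in $\mathbb R^3$ and an initial network of depth $L$ for which $\mathcal L_t\to0$, but $\bar w_t$ has three limit points and $M(\bar w_t)\to0$.*

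The example is built in Appendix F.3. To treat tails that are not rapid, we use the following condition on a run:
$$B_t:=1+\|\mathcal W(0)\|^2+\sum_{s\le t}\|\Delta\mathcal W(s)\|^2=o(\sigma_t^2).\tag{3}$$
Every run in Theorem 1 satisfies (3), as its proof shows. So does any run with $\mathcal L_t\to0$, bounded steps and the descent inequality $\Delta\mathcal L_t\le-\eta_t\|\nabla_t\|^2/2$, since $B_t$ is then bounded.

**Theorem 3.** *Let $\ell$ be eventually convex. At any depth, consider a run with $\mathcal L_t\to0$ that satisfies (3). Then $\bar w_t$ converges if and only if $w^*(R)/R$ converges as $R\to\infty$, and the limits agree.*

**Corollary 1.** *Let $\ell$ be eventually convex and violate (1), and let $d\ge2$. There is a nonempty open set of two-point separable datasets on which, at every depth, no run with $\mathcal L_t\to0$ and (3) has $\bar w_t\to\hat u$. On these datasets no admissible run satisfies (2).*

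These are proved in Appendices D and F.1. Thus (1) is the exact tail condition among eventually convex losses. Fast decay alone is insufficient: a nonincreasing $\rho\le e^{-u}$ that is constant on each interval $[4^k,2\cdot4^k]$ is not rapid.

### 3.2 Rates of convergence

Define $\mathrm{gap}_t=\gamma-M(\bar w_t)$ and
$$E_t=\max\Big\{\varepsilon(M_s)+\frac{\|\Delta\mathcal W(s)\|}{\sigma_s}\;:\;s\le t,\ \sigma_s\ge\sigma_t/2\Big\}.$$
Let $F$ index the samples in the smallest face of $\mathrm{conv}\{x_n\}$ containing $\gamma\hat u$. These are the support vectors that can carry a positive dual coefficient.

**Theorem 4.** *Every run in Theorem 1 satisfies, for a sufficiently large fixed $t_0$,*
$$\mathrm{gap}_t=O\Big(E_t+\sigma_t^{-2}\Big[B_t+\sum_{t_0\le s<t}\varepsilon(M_s)\,\Delta(\sigma_s^2)\Big]\Big).$$
*If $\{x_n:n\in F\}$ spans $\mathbb R^d$, then $\mathrm{gap}_t=O(E_t)$.*

**Theorem 5.** *Let $\rho(u)=\Theta(e^{-u^\nu})$ with $\nu>0$. Every run in Theorem 1 with a constant step size satisfies*
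$$\mathrm{gap}_t=O\big((\log t)^{-\min(1,\,2/(L\nu))}\big).$$
*For every such loss and every architecture with $d\ge3$, there are datasets and runs with a matching lower bound for all large $t$.*

The proofs are in Appendices E and F.2.

**Remark 2.** Within this family, the best worst-case rate is $1/\log t$, attained exactly when $\nu\le2/L$. For $L\ge3$, the logistic loss has the slower rate $(\log t)^{-2/L}$. When the samples in $F$ span $\mathbb R^d$, Theorem 4 gives the depth-independent rate $1/\log t$ of Nacson et al., without their convergence assumptions. Spanning only the data is not enough, since both samples in our lower bound belong to $F$.

For $L=1$ and $\nu>1$, Theorem 5 also improves their margin bound $(\log t)^{-1/\nu}$.

### 3.3 Faster rates using variable step sizes

**Theorem 6.** *Let $\rho(u)=\Theta(e^{-u^\nu})$. Every run in Theorem 1 with normalized steps satisfies $\mathrm{gap}_t=O(t^{-\min(1,L\nu)})$. In particular, the logistic and exponential losses give $O(1/t)$ at every depth.*

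The proof is in Appendix E.2. For $L=1$, Nacson et al. proved $O(\log t/\sqrt t)$, and Ji and Telgarsky (2021) improved this to $O(1/t)$. Theorem 6 extends the latter rate to deep networks. There each step moves the predictor by order $t^{L-1}$, so our analysis of the late phase does not use a descent inequality.

## 4 DISCUSSION

Under (3), a linear network behaves asymptotically like a single layer in the variable $\|w\|^{1/L}\bar w$. This explains why depth does not affect the limit direction. It also explains the rate: a bounded error in this variable tilts the predictor by order $\|w\|^{-1/L}$, which can cost order $\|w\|^{-2/L}$ in margin.

Three questions remain open here. We have not determined whether the behavior in Theorem 2 can occur on a set of initializations of positive measure. Necessity of the tail condition is proved only for eventually convex losses. Finally, we prove no lower bound for normalized GD.

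# Appendix

## A Additional Related Work

1. Ji and Telgarsky (2019) prove margin maximization for deep linear networks with the logistic loss, decreasing steps and generic data whose support vectors span $\mathbb R^d$. Ji and Telgarsky (2020) remove the data condition for gradient flow. We use the first paper's alignment argument and its potential $\|\Pi W_1\|^2$. The underlying conservation law is due to Arora et al. (2018) and Du et al. (2018). The change of variables in Lemma 2 is suggested by the gradient flow calculations of Arora et al. and Azulay et al. (2021).

2. Lyu and Li (2020) prove convergence to KKT directions for homogeneous networks, starting from a separating network and using small steps. For linear networks this gives (2). Their losses $\ell=e^{-g}$ must have $ug'(u)$ nondecreasing to infinity, among other conditions. Schechtman and Schreuder (2025) allow any constant step size for exponential-type losses, assuming $\liminf M_t/\sigma_t^L>0$. Lemma 5 uses their view of GD as a discretized flow of the hard margin, and derives that assumption from a single iterate.

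3. The proof of Theorem 3 adapts the comparison argument of Ji et al. (2020) to depth $L$.

4. For $L=1$, momentum (Ji, Srebro and Telgarsky, 2021) and norm rescaling (Wang et al., 2024) give rates faster than $1/t$. Theorem 6 does not improve on those algorithms.

## B Auxiliary Lemmas

We omit time indices where possible. Set
$$u_n=\langle w,x_n\rangle,\quad q_n=\frac{\rho(u_n)}{\sum_k\rho(u_k)},\quad z=\sum_nq_nx_n,\quad m=\langle z,w\rangle,\quad \alpha=\eta_t\sum_n\rho(u_n).$$
Then $\|z\|\le1$, $\langle z,\hat u\rangle\ge\gamma$ and $m\ge M$. The point $\gamma\hat u$ is the point of $\mathrm{conv}\{x_n\}$ nearest the origin, so $M(v)\le\gamma\langle v,\hat u\rangle$ for every $v$.

With $W_{i:j}=W_i\cdots W_j$, the update is $\Delta\mathcal W=\alpha G_z(\mathcal W)$, where $G_z(\mathcal W)_l=W_{1:l-1}^\top z\,W_{l+1:L}^\top$. Consequently
$$\Delta\|W_l\|^2=2\alpha m+\|\Delta W_l\|^2,\qquad \Delta(\sigma^2)\ge2\alpha m.\tag{4}$$

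**Lemma 1.**

*(a) If $\rho=e^{-f}$ and $vf'(v)\ge k\ge1$ for $v\ge u$, then $\varepsilon(u)\le1/k$. Hence $\rho=\Theta(e^{-cu^\nu})$ with $c>0$ implies $\varepsilon(u)=O(u^{-\nu})$.*

*(b) A rapid tail has $\rho(u)=O(u^{-k})$ for every $k$.*

*(c) For eventually convex $\ell$, the following are equivalent: the tail is rapid; (1) holds; (1) holds with $\rho$ in place of $\ell$.*

*(d) If $M>0$, then $m-M\le N\varepsilon(M)M$. For a rapid tail, $\langle z,\bar w\rangle\le\gamma+o(1)$ uniformly as $\|w\|\to\infty$.*

*Proof.* (a) We have $\rho(\lambda u)/\rho(u)\le\lambda^{-k}\le1/(k(\lambda-1))$. Multiplying $\rho$ by a $\Theta(1)$ factor changes $\varepsilon$ by a bounded factor.

(b) For large $u$ and all $v\ge2u$, we have $\rho(v)\le\varepsilon(u)\rho(u)\le2^{-k}\rho(u)$. Iterate this bound.

(c) A rapid tail gives (1) for $\rho$, and L'Hôpital's rule then gives (1) for $\ell$. Conversely, put $\mu=\sqrt\lambda$. Since $\rho$ is eventually nonincreasing,
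$$(\lambda-\mu)u\,\rho(\lambda u)\le\ell(\mu u),\qquad(\mu-1)u\,\rho(u)\ge\ell(u)-\ell(\mu u).$$
So (1) for $\ell$ implies (1) for $\rho$. In that case, fix $\delta>0$, so that $\theta_u=\sup_{v\ge u}\rho((1+\delta)v)/\rho(v)\to0$. Splitting the range of $\lambda$ at the powers of $1+\delta$ gives $\varepsilon(u)\le\max\{\delta,\ \sup_{j\ge1}(1+\delta)^{j+1}\theta_u^j\}$. Hence the tail is rapid.

(d) Since $q_n\le\rho(u_n)/\rho(M)$, we have $q_n(u_n-M)\le\varepsilon(M)M$. For the second claim, choose $u_*>0$ with $N\varepsilon\le\delta$ on $[u_*,\infty)$. If $M\ge u_*$, then $m\le(1+\delta)\gamma\|w\|$. If $M<u_*$, then $\rho(M)$ is bounded below by Assumption 1, so $m\le N\sup_{u\ge0}u\rho(u)/\rho(M)=O(1)$. ∎

Define $y=\|w\|^{1/L}\bar w$ and $\beta=\alpha\sigma^{L-1}$. The next lemma holds for every tail and all step sizes.

**Lemma 2.** *There is $c_0\in(0,1/4]$ such that, whenever $\omega=(B_t/\sigma_t^2)^{c_0}$ is small enough,*
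$$\|y\|=(1+O(\omega))\sigma,\qquad \beta=\Theta(\|\Delta\mathcal W\|)=O(\omega\sigma),$$
$$\Delta y=\beta\,(z+O(\omega)),\qquad \Delta\|y\|=\beta\,(\langle z,\bar w\rangle+O(\omega)).$$
*These constants depend only on $\gamma$ and the architecture. Under (3), $\sum_{s<t}\beta_s=\Theta(\sigma_t)$.*

*Proof.* Let $D_l=W_l^\top W_l-W_{l+1}W_{l+1}^\top$. The first-order terms in $\Delta D_l$ cancel, because $W_l^\top\Delta W_l=\Delta W_{l+1}W_{l+1}^\top$. Thus $\|\Delta D_l\|\le\|\Delta\mathcal W\|^2$ and $\|D_l\|\le B_t$.

On the sphere $\sigma=1$, let $\mathcal R$ be the common zero set of the $D_l$. The last layer is a vector, so downward induction shows that $\mathcal R$ consists of the networks $V_l=v_{l-1}v_l^\top$ with unit vectors $v_l$ and $v_L=1$. The Łojasiewicz inequality bounds the distance to the zero set of polynomials on a compact semialgebraic set by a positive power of their values. Hence $\mathrm{dist}(\mathcal W/\sigma,\mathcal R)=O(\omega)$ for a suitable $c_0$.

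At $V\in\mathcal R$, put $a=\langle z,v_0\rangle$. Then $w=v_0$ and $G_z(V)=(zv_1^\top,aV_2,\dots,aV_L)$, whose norm lies in $[\gamma,\sqrt L]$. The derivative of $w$ along $G_z(V)$ is $z+(L-1)av_0$. The derivative of $y$ is therefore
$$\big(I+(1/L-1)v_0v_0^\top\big)\big(z+(L-1)av_0\big)=z.$$
The map $\mathcal W\mapsto y$ is 1-homogeneous and smooth near $\mathcal R$. Also $\Delta\mathcal W=\beta G_z(\mathcal W/\sigma)$ and $\|\Delta\mathcal W\|\le\sqrt{B_t}$. Taylor's theorem now gives the four estimates.

Under (3), eventually $\gamma\beta/2\le\Delta\langle y,\hat u\rangle\le\|\Delta y\|\le2\beta$. Summing proves the last claim. ∎

In particular, under (3), errors of size $o(\beta_s)$ sum to $o(\sigma_t)$.

**Lemma 3.** *For a rapid tail, (3) implies (2).*

*Proof.* Lemmas 1(d) and 2 give
$$\Delta\langle y,\hat u\rangle\ge(\gamma-o(1))\beta,\qquad\Delta\|y\|\le(\gamma+o(1))\beta,\tag{5}$$
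uniformly as $B_t/\sigma_t^2\to0$. Summing yields $\langle y,\hat u\rangle\ge\|y\|-o(\sigma)$. Since $\|y\|\sim\sigma\to\infty$, (2) follows. ∎

**Lemma 4.** *Let $\rho(u)=O(1/u)$ and let the steps be admissible. Suppose $\sigma_t\to\infty$ and $\liminf M_t/\sigma_t^L>0$. Then $\|\Delta\mathcal W\|=\Theta(\Delta\sigma)$ and $B_t=O(\sigma_t)$. If the tail is rapid and the steps are bounded, then $\|\Delta\mathcal W\|=O(\sigma^{-k})$ for every $k$, and $B_t=O(1)$.*

*Proof.* We have $\|\nabla_t\|\le C\sigma^{L-1}\sum_n\rho(u_n)\to0$, so eventually $\|\Delta\mathcal W\|\le\bar\eta$. By (4),
$$\Delta\sigma\le\|\Delta\mathcal W\|\le C\alpha\sigma^{L-1}\le C'\Delta(\sigma^2)/\sigma\le C''\Delta\sigma.$$
Summing $\|\Delta\mathcal W\|^2\le\bar\eta C''\Delta\sigma$ gives $B_t=O(\sigma_t)$. In the last case, Lemma 1(b) gives $\|\Delta\mathcal W\|=O(\sigma^{-k})$, and $\sum\sigma^{-2}\Delta\sigma<\infty$. ∎

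## C Proof of Theorem 1

### C.1 A positive margin persists

**Lemma 5.** *Let the tail be rapid, and fix $\bar\eta$ and $0<\kappa<\gamma$. There is $R$ with the following property. If an admissible run has $\sigma_s\ge R$ and $M_s\ge\kappa\sigma_s^L$ at some time $s$, then $M_t\ge2^{-L-1}\kappa\sigma_t^L$ for all $t\ge s$.*

*Proof.* Let $\tau>s$ be the first time with $\sigma_\tau\ge2\sigma_s$ or $M_\tau<\kappa\sigma_s^L/2$. The claimed bound holds before $\tau$, and $\sigma$ is nondecreasing up to $\tau$. It suffices to show that $M_\tau\ge\kappa\sigma_\tau^L$ when $\tau<\infty$, since we can then restart at $\tau$. Suppose this fails for a sequence of runs with $\sigma_s=R_k\to\infty$.

**Step 1: a limiting flow.** Put $V=\mathcal W/R_k$. Then $\Delta V=hG_z(V)$ with $h=\alpha R_k^{L-2}$. Before $\tau$, and for large $k$, Lemma 1(b) gives $\|\nabla_t\|\le1$, so $\|\Delta V\|\le\bar\eta/R_k$. Also $\langle V,\Delta V\rangle\ge Lh\kappa/2$. Therefore $h\to0$ uniformly and $\sum h$ stays bounded.

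Interpolate $V$ linearly, giving each step duration $h$, and keep $q$ constant during each step. Along a subsequence, the total durations converge, the paths converge uniformly by Arzelà–Ascoli, and the weights converge weakly in $L^2$. The limit is a Lipschitz path with
$$\dot V=\sum_nq_n\nabla u_n(V)=G_z(V).$$
By Lemma 1(d), at almost every time the probability vector $q$ is supported on $\{n:u_n(V)=M(V)\}$. In particular, $m=M$.

**Step 2: the margin along the flow.** Since $u_n-M\ge0$, at almost every time $u_n=M$ implies $\dot u_n=\dot M$. Thus $\dot M=\sum_nq_n\dot u_n=\|G_z(V)\|^2$, and $M\ge\kappa$ throughout. Hence the path ends at $\sigma=2$.

We have $\|W_{1:l}^\top z\|\|W_{l+1:L}\|\ge m$ for every network. So AM–GM gives
$$\|G_z\|^2=\sum_{l=1}^L\|W_{1:l-1}^\top z\|^2\|W_{l+1:L}\|^2\ge L(\gamma m^{L-1})^{2/L}\qquad(m\ge0).$$
Along the flow the derivative of $\sigma^2$ is $2M$, so $M^{2/L}-\gamma^{2/L}\sigma^2$ is nondecreasing. At the endpoint,
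$$M^{2/L}\ge\kappa^{2/L}+3\gamma^{2/L}>4\kappa^{2/L}.$$
Thus $M>\kappa\sigma^L$ there, contradicting the choice of the runs. ∎

By Lemma 3, it remains to prove (3) in each case.

### C.2 Case (ii)

Lemma 5 gives $\liminf M_t/\sigma_t^L>0$. By (4), $\sigma_t$ is eventually increasing, so it tends to infinity. Lemma 4 gives (3).

### C.3 Case (iii)

Take $R$ from Lemma 5 with $\kappa=\gamma/2$ and $\bar\eta=1$, and fix a small $\delta>0$. By (5) and Lemma 2, there is $R_1>\sigma_0$ such that
$$\Delta\langle y,\hat u\rangle\ge(1-\delta)\Delta\|y\|,\qquad(1-\delta)\sigma\le\|y\|\le\sigma\tag{6}$$
whenever $\sigma_t\ge R_1$ and $B_t\le2+\|\mathcal W(0)\|^2$. Put $R_2=\max(R,(R_1+1)/\delta)$.

On the compact set $\Omega=\{\sigma\le R_2+1,\ \mathcal L\le\mathcal L_0\}$ we have $w\ne0$, because $\mathcal L_0<N\ell(0)$. So the gradient in $W_1$ does not vanish there, and $\|\nabla_t\|$ is bounded above and away from zero on $\Omega$. For small $\bar\eta\le1$, every step from $\Omega$ therefore has $\eta_t\le C\bar\eta$, has length at most 1, and decreases the loss by at least $\eta_t\|\nabla_t\|^2/2$.

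A bounded run would have $\sum\eta_t=\infty$, also with normalized steps. Hence there is a first time $t_2$ with $\sigma\ge R_2$. Moreover $\sum_{t\le t_2}\|\Delta\mathcal W\|^2\le2C\bar\eta\mathcal L_0\le1$ for small $\bar\eta$.

Let $t_1-1$ be the last time before $t_2$ with $\sigma<R_1$. Summing (6) from $t_1$ to $t_2-1$ gives
$$\langle y_{t_2},\hat u\rangle\ge(1-\delta)\|y_{t_2}\|-2(R_1+1).$$
Thus $\langle\bar w_{t_2},\hat u\rangle\ge1-O(\delta)$, and $M_{t_2}\ge\gamma\sigma_{t_2}^L/2$ for small $\delta$. Lemma 5 applies. If $\sigma$ stayed bounded afterwards, (4) would give $\Delta(\sigma^2)\ge c\eta_t$, a contradiction. So case (ii) holds.

### C.4 Case (i)

Here $M_t\to\infty$ and $\sigma_t\to\infty$. For $L=1$, eventually $\|\Delta w\|\le\bar\eta$. Since $\Delta\langle w,\hat u\rangle\ge\gamma\|\Delta w\|$, we get $B_t=O(\sigma_t)$.

For $L=2$, write $U=W_1$ and $v=W_2$, so that $\Delta U=\alpha zv^\top$ and $\Delta v=\alpha U^\top z$. Since $\|\Delta\mathcal W\|\le\alpha\|\mathcal W\|$, we have $\sum\alpha_t=\infty$. By (4), $\|v\|$ eventually increases to infinity. Admissibility then gives
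$$\alpha\le\bar\eta\max\Big(\sum_n\rho(u_n),\ \frac1{\gamma\|v\|}\Big)\to0.$$

Split the late times into consecutive blocks with $\sum\alpha_j\in[1/4,1/2]$. On a block $[s,t)$, define
$$b_j=\frac{\langle v_j,v_s\rangle}{\|v_s\|^2},\qquad p_j=\frac{(U_j-U_s)v_s}{\|v_s\|^2}.$$
Since $w_s$ separates the data, $\langle z_j,U_sv_s\rangle>0$. Hence
$$\Delta p_j=\alpha_jb_jz_j,\qquad\Delta b_j\ge\alpha_j\langle z_j,p_j\rangle.$$
Suppose $\|v_t\|\le2\|v_s\|$. Then, successively, $|b_j|\le2$, $\|p_j\|\le1$, $b_j\ge1/2$ and $\langle p_t,\hat u\rangle\ge\gamma/8$. Also $\Delta(b_j^2)\ge2\langle p_j,\Delta p_j\rangle\ge\Delta\|p_j\|^2-4\alpha_j^2$. Therefore
$$\|v_t\|^2/\|v_s\|^2\ge b_t^2\ge1+\gamma^2/64-2\max_j\alpha_j.$$

So $\|v\|$ grows by at least a fixed factor greater than one on every late block. It follows that $\sum_{j\le t}\alpha_j\|v_j\|^2=O(\|v_t\|^2)$. By (4),
$$\|U_t\|^2\le C+\|v_t\|^2+\sum_{j<t}\alpha_j^2\|v_j\|^2=O(\|v_t\|^2).$$
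Finally, $B_t\le C+C\sum_{j\le t}\alpha_j^2\|v_j\|^2=o(\|v_t\|^2)$, which proves (3). ∎

## D Proof of Theorem 3

The minimum margins of $w_t$ and $w^*(R)$ tend to infinity, and $\mathcal L$ is convex on $\{M\ge u_0\}$. For points of this set,
$$\mathcal L(w')\le\mathcal L(w)\quad\Longrightarrow\quad\langle z(w),w'\rangle\ge\langle z(w),w\rangle.\tag{7}$$
Also $\|w^*(R)\|=R$, because $\nabla\mathcal L$ never vanishes.

**Suppose $w^*(R)/R\to u$.** Lemma 7 of Ji et al. (2020) states that $M(u)\ge\gamma^2/(2N)$ for a convex differentiable loss strictly decreasing to zero. It applies here, since extending $\ell$ affinely below $u_0$ leaves $w^*(R)$ unchanged for large $R$.

Fix $\delta>0$. For large $R$, each margin of $(1+\delta)Ru$ exceeds the corresponding margin of $w^*(R)$. Taking $R=\|w_t\|$ in (7) gives $(1+\delta)\langle z,u\rangle\ge\langle z,\bar w\rangle$. By Lemma 2,
$$(1+\delta)\Delta\langle y,u\rangle\ge\Delta\|y\|-o(\beta).$$
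Summing gives $\liminf\langle\bar w_t,u\rangle\ge1/(1+\delta)$. Hence $\bar w_t\to u$.

**Suppose $\bar w_t\to u$.** Put $u_R=w^*(R)/R$ and fix $\delta\in(0,1)$. Let $t_2$ be the first time with $\|w\|>R$, and let $t_1-1$ be the last earlier time with $\|w\|<(1-\delta)R$. On $[t_1,t_2)$, (7) gives $\langle z,u_R\rangle\ge(1-\delta)\langle z,\bar w\rangle$.

Let $D=\|y_{t_2}\|-\|y_{t_1}\|$, which is $\Theta(R^{1/L})$ because $\beta=o(\sigma)$. By Lemma 2,
$$\langle y_{t_2}-y_{t_1},u_R\rangle\ge(1-\delta)D-o(D).$$
But $y_{t_2}-y_{t_1}=Du+o(D)$. Hence $\liminf_R\langle u,u_R\rangle\ge1-\delta$, and $u_R\to u$. ∎

## E Proofs of Theorems 4, 5 and 6

Let $\Pi=I-\hat u\hat u^\top$ and $H(v)=\gamma\langle v,\hat u\rangle-M(v)\ge0$. Then $\mathrm{gap}=\gamma(1-\langle\bar w,\hat u\rangle)+H(\bar w)$. At late times this gives
$$\tfrac\gamma2\|\Pi\bar w\|^2+H(\bar w)\le\mathrm{gap}\le\gamma\|\Pi\bar w\|^2+H(\bar w).\tag{8}$$

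### E.1 General tails

**Step 1: the angle.** We have $\langle x_n,\Pi w\rangle=u_n-\langle x_n,\hat u\rangle\langle w,\hat u\rangle\le u_n-M$. By Lemma 1(d) and (4),
$$\Delta\|\Pi W_1\|^2\le2\alpha\langle z,\Pi w\rangle+\|\Delta\mathcal W\|^2\le N\varepsilon(M)\Delta(\sigma^2)+\|\Delta\mathcal W\|^2.\tag{9}$$
Since $\|\Pi\bar w\|=O(\|\Pi W_1\|/\sigma)$, summing (9) gives the bracketed term of Theorem 4.

**Step 2: the term $H$.** Consider the polyhedral cone
$$K=\{H=0\}=\{v:\langle v,x_n-\gamma\hat u\rangle\ge0\text{ for all }n\}.$$
Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Thus $c\,\mathrm{dist}(v,K)\le H(v)\le2\,\mathrm{dist}(v,K)$ for some $c>0$.

Write $y=p+r$, where $p$ is the projection of $y$ onto $K$. Since $\hat u\in K$, we have $\langle\hat u,r\rangle\le0$ and $\|r\|\le\|\Pi y\|=o(\sigma)$. Also $\langle z-\gamma\hat u,p\rangle\ge0$. Hence
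$$\langle z,r\rangle\le\langle z-\gamma\hat u,y\rangle=\langle z,y\rangle-M(y)-H(y)\le N\varepsilon(M)\sigma-c\|r\|.$$
For large $t$, the set $I=\{s<t:\sigma_s\ge\sigma_t/2\}$ is an interval. For $s\in I$, Lemma 2 gives
$$\|r_{s+1}\|^2\le\|r_s+\Delta y_s\|^2\le\|r_s\|^2+\beta_s\big(CE_t\sigma_t-c\|r_s\|\big).$$
If $\|r_s\|>2CE_t\sigma_t/c$, then $\|r_{s+1}\|\le\|r_s\|-c\beta_s/4$. This cannot hold throughout $I$, because $\sum_I\beta_s=\Omega(\sigma_t)$ while $\|r_s\|=o(\sigma_t)$.

Let $s$ be the last index in $I$ with $\|r_s\|\le2CE_t\sigma_t/c$. Then $\|r_t\|\le\|r_s\|+2\beta_s=O(E_t\sigma_t)$. So $H(\bar w_t)=O(E_t)$.

**Step 3: the spanning case.** Write $\gamma\hat u=\sum_{n\in F}p_nx_n$ as a convex combination with all $p_n>0$. For $n\in F$, the numbers $\langle w,x_n-\gamma\hat u\rangle$ are at least $-H(w)$ and have weighted mean zero. They are therefore $O(H(w))$.

Let $P$ project onto the orthogonal complement of $\mathrm{span}\{x_n:n\in F\}$. Then $\Pi-P$ projects onto $\mathrm{span}\{x_n-\gamma\hat u:n\in F\}$, so
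$$\|(\Pi-P)w\|=O(H(w)).\tag{10}$$
If $P=0$, then (8) and Step 2 give $\mathrm{gap}_t=O(E_t)$. This proves Theorem 4. ∎

### E.2 Poly-exponential tails

Here $\varepsilon(M)=O(\sigma^{-L\nu})$ by Lemma 1(a).

**Normalized steps.** Lemma 4 gives $\sigma_t=\Theta(t)$ and $B_t=O(t)$. Substituting into Theorem 4 proves Theorem 6.

**Constant steps.** Lemmas 2 and 4 give $\Delta\sigma=\Theta(\beta)=\exp(-(\gamma^\nu+o(1))\sigma^{L\nu})$. Reaching norm $\sigma$ therefore takes $\exp(\Theta(\sigma^{L\nu}))$ steps, so $\sigma_t^{L\nu}=\Theta(\log t)$. The upper bound in Theorem 5 is thus equivalent to $\mathrm{gap}=O(\sigma^{-\min(2,L\nu)})$.

By Lemma 4, $B_t=O(1)$ and $E_t=O(\sigma^{-L\nu})$. Theorem 4 then gives the bound when $L\nu\ne2$.

**The critical case $L\nu=2$.** Steps 1 and 2 give $\|\Pi y\|^2=O(\log\sigma)$ and $H(w)=O(\sigma^{L-2})$. By (8) and (10), it suffices to show that $\|PW_1\|=O(1)$.

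Let $\pi=\sum_{n\notin F}q_n$. The quantity $\langle x_n,Pw\rangle$ vanishes for $n\in F$. Otherwise (10) bounds it above by $u_n-M+O(\sigma^{L-2})$. Lemma 1(a), applied to $\sqrt\rho$, gives $\sqrt{q_n}\,(u_n-M)=O(M^{1-\nu})=O(\sigma^{L-2})$. Consequently
$$\Delta\|PW_1\|^2\le C\beta\sqrt\pi/\sigma+\|\Delta\mathcal W\|^2.\tag{11}$$

Every face of a polytope is exposed, so there is $v$ for which $\langle v,x_n-\gamma\hat u\rangle$ is zero on $F$ and at least 1 off $F$. Samples with $\langle x_n,\hat u\rangle>\gamma$ have $u_n-M=\Omega(M)$, and hence $q_n=O(\sigma^{-2})$. Thus
$$\langle z,\Pi v\rangle=\langle z-\gamma\hat u,v\rangle-(\langle z,\hat u\rangle-\gamma)\langle\hat u,v\rangle\ge\pi-O(\sigma^{-2}).$$
Summing $\Delta\langle y,\Pi v\rangle$, with $\omega=O(\sigma^{-2c_0})$ in Lemma 2, gives $\sum_{s<t}\beta_s\pi_s=O(\sigma_t^{1-2c_0})$.

On the block $2^j\le\sigma<2^{j+1}$, Cauchy–Schwarz now gives $\sum\beta\sqrt\pi/\sigma=O(2^{-c_0j})$. The right side of (11) is therefore summable. ∎

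## F Examples

For $c>0$, let $\mathcal D(c)$ be the set of linearly independent pairs $x_1,x_2$ in the open unit ball for which
$$\gamma\hat u=p_1x_1+p_2x_2,\qquad p_1+p_2=1,\qquad0<p_2<cp_1.$$
This set is open. It is nonempty, since orthogonal pairs have $p_2/p_1=\|x_1\|^2/\|x_2\|^2$.

### F.1 Example: the tail condition is necessary

We prove Corollary 1. By Lemma 1(c), there are $\lambda>1$, $c>0$ and $v_k\to\infty$ with $\rho(\lambda v_k)\ge c\rho(v_k)$. Take data in $\mathcal D(c)$, and suppose $w^*(R)/R\to\hat u$.

At $w^*(R)$, optimality makes $z$ a positive multiple of $w^*(R)$. Linear independence then gives $q_2/q_1\to p_2/p_1<c$. But for $\gamma R=\sqrt\lambda\,v_k$ and large $k$, both margins lie in $[v_k,\lambda v_k]$, which forces $q_2/q_1\ge c$. This contradiction and Theorem 3 prove the first claim.

Convexity gives $\rho(u)\le2\ell(u/2)/u$ for large $u$. So an admissible run satisfying (2) would satisfy (3) by Lemma 4, which proves the second claim. ∎

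### F.2 Example: the bound in Theorem 5 is tight

There is $c_1>0$ such that $\rho(v)\ge c_1\rho(u)$ for all large $u,v$ with $v^\nu\le u^\nu+1$. Take data in $\mathcal D(c_1)$, width $d_1=1$, and $W_1(0)\notin\mathrm{span}(x_1,x_2)$. Consider any constant-step run covered by Theorem 1; case (iii) supplies such runs. Padding with zero neurons, which remain zero, embeds the run in any wider network.

The component of $W_1$ orthogonal to the data never changes, and $\bar w=\pm W_1/\|W_1\|$. By (8), $\mathrm{gap}=\Omega(\sigma^{-2})$.

Next, put $\xi=\langle y,x_2-x_1\rangle$ and $\zeta=\xi-\delta\|y\|^{1-L\nu}$ for a small $\delta>0$. If $\zeta\le0$ at a late time, then $u_2-u_1\le\delta\|w\|^{1-\nu}$. Both margins are asymptotic to $\gamma\|w\|$, so $u_2^\nu\le u_1^\nu+1$ and $q_2/q_1\ge c_1>p_2/p_1$. Since
$$\langle z,x_2-x_1\rangle=(q_2-p_2)\|x_2-x_1\|^2,\qquad\Delta(\|y\|^{1-L\nu})=o(\beta),$$
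Lemma 2 gives $\Delta\zeta\ge c\beta$ at such times.

Because $\sum\beta=\infty$, the variable $\zeta$ is positive infinitely often. Suppose $\zeta_t\le0$, and let $s<t$ be the last time it was positive. Then
$$0\ge\zeta_t\ge-C\beta_s+c\sum_{s<j<t}\beta_j.$$
Hence $\sigma_t=\sigma_s+O(1)$, and Lemma 4 gives $\zeta_t\ge-O(\sigma_t^{-k})$ for every $k$. Thus, at all late times,
$$H(\bar w)\ge\langle\bar w,\gamma\hat u-x_1\rangle=p_2\xi/\|y\|=\Omega(\sigma^{-L\nu}).$$
Combining the two bounds with $\sigma_t^{L\nu}=\Theta(\log t)$ completes the proof of Theorem 5. ∎

### F.3 Example: vanishing loss with vanishing margin

We prove Theorem 2. Take unit vectors $x_0,x_1,x_2\in\mathbb R^3$, indexed modulo 3, with pairwise inner products $-5/37$. They are linearly independent, hence separable. Let $Q$ be the orthogonal map with $Qx_j=x_{j+1}$, and let $D=\mathrm{diag}(1,-1)$.

Use widths $d_1=2$ and $d_2=\dots=d_L=1$. The scalar layers $W_3,\dots,W_L$ will share a value $s_t>0$. Write
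$$S_t=s_t^{L-2},\quad a_t=\alpha_tS_t,\quad W_1=2^tQ^tU_tD^t,\quad W_2=2^tD^tv_t,\quad z_t=Q^t\tilde z_t.$$
For $\Theta=(U,v)$, the updates of the first two layers become $\Theta_{t+1}=\Phi(\Theta_t,a_t,\tilde z_t)$, where
$$\Phi(\Theta,a,\tilde z)=\big(\tfrac12Q^{-1}(U+a\tilde zv^\top)D,\ \tfrac12D(v+aU^\top\tilde z)\big).$$
The margin of $x_{t+j}$ is $4^tS_t\mu_j(\Theta_t)$, where $\mu_j(\Theta)=x_j^\top Uv$.

**Step 1: an exact orbit with zero margin.** Put
$$a_*=\sqrt{37},\qquad b(t)=(\sqrt3\,2^t,\,(-2)^t)^\top,\qquad C(t)=a_*\sum_{k\ge1}x_{t-k}\,b(t-k)^\top.$$
Clearly $\Delta C(t)=a_*x_tb(t)^\top$. Also $\Delta b(t)=a_*C(t)^\top x_t$, because for $\zeta=\pm2$,
$$37\sum_{k\ge1}\langle x_0,x_k\rangle\zeta^{-k}=\frac{-5\zeta^2-5\zeta+37}{\zeta^3-1}=\zeta-1.$$
Since $C(1)=2QC(0)D$ and $b(1)=2Db(0)$, the point $\Theta_*=(C(0),b(0))$ satisfies $\Phi(\Theta_*,a_*,x_0)=\Theta_*$. Summing the geometric series gives
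$$C(0)b(0)=\tfrac{4a_*}{63}\,(5x_0+17x_1+20x_2).$$
So $(\mu_0,\mu_1,\mu_2)(\Theta_*)$ is a positive multiple of $(0,4,5)$.

The function $a\mapsto\mu_0(\Phi(\Theta_*,a,x_0))$ is affine, since its quadratic coefficient is a multiple of $\mu_0(\Theta_*)$. It is positive at $0$ and vanishes at $a_*$. The implicit function theorem therefore gives a smooth function $A(\Theta,\tilde z,\delta)$ near $(\Theta_*,x_0,0)$, equal to $a_*$ there, such that
$$\Psi(\Theta,\tilde z,\delta):=\Phi\big(\Theta,A(\Theta,\tilde z,\delta),\tilde z\big)\quad\text{satisfies}\quad\mu_0(\Psi)=\delta.$$

**Step 2: a GD trajectory near this orbit.** We use the Lyapunov–Perron construction. Let $J=\partial_\Theta\Psi(\Theta_*,x_0,0)$, and choose $\theta\in(1/2,1)$ that is not the modulus of an eigenvalue of $J$. Let $P_-$ and $P_+$ be the spectral projections for moduli below and above $\theta$. Then $\|J^jP_-\|=O(\theta^j)$ for $j\ge0$. Likewise $\|J^jP_+\|=O(\theta^j)$ for $j<0$, with inverses taken on the range of $P_+$.

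For large $T$, let $\mathcal K$ be the set of sequences $(\Theta_t,a_t)_{t\ge T}$ with $\|\Theta_t-\Theta_*\|\le\theta^t$ and $|a_t-a_*|\le1$. It is convex and compact in the product topology. Let $s_T$ be a large constant. Given an element of $\mathcal K$, define recursively:

- $u_{t,j}=4^tS_t\mu_j(\Theta_t)$ for $j=1,2$;
- $u_{t,0}$ as the solution of $\eta S_t\sum_{j=0}^2\rho(u_{t,j})=a_t$;
- $\tilde z_t=(\eta S_t/a_t)\sum_j\rho(u_{t,j})x_j$ and $\delta_t=u_{t,0}/(4^tS_t)$;
- $s_{t+1}=s_t+(\eta/s_t)\sum_j\rho(u_{t,j})u_{t,j}$.

Here $\rho(u)=1/(1+e^u)$ and $u_{t,1},u_{t,2}\ge c4^tS_t$. For large $s_T$, induction shows that $s_t$ increases and that $u_{t,0}$ exists, with $u_{t,0}=\log S_t+O(1)\in[1,S_t]$. Hence $\delta_t$ and $\tilde z_t-x_0$ are $O(4^{-t})$. Uniformly in $T$ and over $\mathcal K$, it follows that
$$e_t:=\Psi(\Theta_t,\tilde z_t,\delta_{t+1})-\Theta_*-J(\Theta_t-\Theta_*)=O(\theta^{2t}).$$

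Define a new sequence by $a'_t=A(\Theta_t,\tilde z_t,\delta_{t+1})$ and
$$\Theta'_t=\Theta_*+\sum_{T\le k<t}J^{t-1-k}P_-e_k-\sum_{k\ge t}J^{t-1-k}P_+e_k.$$
Then $\|\Theta'_t-\Theta_*\|=O(\theta^{t+T})$, so for large $T$ this maps $\mathcal K$ into itself. The map is continuous, since each $e_k$ depends continuously on finitely many coordinates and the series converge uniformly. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, $\Theta_{t+1}=\Psi(\Theta_t,\tilde z_t,\delta_{t+1})=\Phi(\Theta_t,a_t,\tilde z_t)$. In particular, $\mu_0(\Theta_t)=\delta_t$ for $t>T$, so $u_{t,0}$ is the true margin of $x_t$. From time $T+1$ on, the recursions are therefore exactly GD with step size $\eta$. Take the network at that time as the initialization.

**Step 3: the limit.** We have $\Delta s_t\ge a_t/s_t^{L-1}$, so $s_t\to\infty$. Since $L\ge3$, also $S_t\to\infty$. All margins therefore diverge, and $\mathcal L_t\to0$.

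On the other hand, $\Theta_t\to\Theta_*$. Thus $\bar w_t$ approaches a cycle through the three distinct directions $Q^t(5x_0+17x_1+20x_2)$, each of which has margin zero. ∎
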